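# Mooring: Optimal Per-Client Adjustment for Clustered Federated Learning with Data Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning trains one model for each group of similar clients, and the groups go stale when data drifts. The Fielding system of Li et al. moves clients individually according to their label histograms, and re-clusters globally when a hand-tuned threshold is crossed. We determine how much drift such per-client adjustment can absorb. With $d+1$ labels, $K$ clusters, and histograms that have moved by at most $D$, the minimax excess loss is
$$\Theta\big(K^{-2/d}+K^{-1/d}D^{(d+1)/(2d)}\big),$$
against $\Theta(K^{-2/d}+D)$ for static clusters. Global re-clustering therefore becomes necessary at drift of order $K^{-2/(d+1)}$, which gives tight bounds on how often it must be run. Our rule, Mooring, sends each client to the nearest anchor in a client-specific norm computed from the histograms alone. It is also near-optimal for every individual population and drift radius, up to factors polynomial in the number of labels and polylogarithmic in the target loss.

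## 1 Introduction

In federated learning (FL), clients train models together without pooling their data. One model fits heterogeneous clients poorly, so clustered FL (CFL) groups the clients and trains a model for each group [7, 17]. Client data also changes over time, and a good grouping eventually becomes a bad one [9].

Li et al. [15] compare three responses to drift: keep the clusters static, adjust clients one by one, or re-cluster globally. In their experiments, adjustment fails under large drift, while global re-clustering is costly and disruptive. Their system, Fielding, combines the two, mainly using label histograms as client representations. Their convergence theorem compares each trained model with the best model *for its cluster*. It does not say how good the clusters are, and two questions remain: **how much drift can per-client adjustment absorb**, and **which adjustment rule should a given population use**?

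The first question is beyond the usual Lipschitz analysis, which bounds the loss by the cluster diameter. With $d+1$ labels and $K$ clusters, that diameter can be of order $K^{-1/d}$ even after a fresh clustering. A fixed grid achieves the same diameter under arbitrary drift. Such an analysis shows no worst-case benefit from re-clustering at all.

The second question is hard because histograms do not reveal the learning task. The features, the architecture and the loss decide which differences between histograms matter, and all three may change. The rule must be fixed before either the task or the drift is known.

In this work, we answer both questions under label shift. Theorem 1 gives the minimax loss of per-client adjustment for every drift magnitude, including drifts in which some clients move arbitrarily. Theorem 2 gives a rule that competes with the best rule for the population at hand. Corollary 3 gives the optimal number of global re-clusterings. We know of no earlier bounds that are tight in the drift for this problem.

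## 2 Mooring

We first motivate the design, then describe the rule and state its guarantees.

### 2.1 Motivation and design choices

*Center shift can miss harmful drift.* Suppose that clients come in identical pairs, each pair within one cluster, and that every client has mass $1/4$ on each of labels 1 and 2. In each pair, one client moves mass $D\le1/4$ from label 1 to label 2, and the other does the opposite. A client's $\ell_1$ distance to every center grows by the same amount. Nobody changes cluster and no center moves, so a center-shift trigger stays silent. Now offer two models, one that errs only on label 1 and one that errs only on label 2. The average excess loss is $D$, however large $K$ is.

**Design choice: place anchors where clients may go.** Mooring covers the histograms that clients can reach, and triggers re-clustering by client displacement.

*No task is sensitive everywhere.* The optimal loss is a concave Lipschitz function of the histogram, so its total curvature is bounded. A task can bend sharply near some clients and in some directions, but only at the expense of others.

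**Design choice: give each client its own norm.** Mooring measures directions by how sharply a task can bend there at the population's expense. One concave program yields norms that work for all tasks at once.

### 2.2 System overview

There are $l=d+1\ge2$ labels. Let $X\subset\mathbb R^l$ be the probability simplex and $V=\{v:\sum_jv_j=0\}$. We write $\|v\|=\frac12\|v\|_1$ for total variation and $|v|$ for the Euclidean norm.

At a global clustering, the coordinator sees the *population* $p_1,\dots,p_N\in X$ and installs a *rule* $\sigma$. This is a family of Borel maps $\sigma_i:X\to[K]$. Until the next global clustering, client $i$ belongs to cluster $\sigma_i(x_i)$, where $x_i$ is its current histogram. The maps are otherwise arbitrary. A rule is *static* if every $\sigma_i$ is constant.

Let $B_i=\{x\in X:\|x-p_i\|\le D\}$. We call $(x_1,\dots,x_N)$ a *$(D,\alpha)$-drift* if $x_i\in B_i$ for all but at most $\alpha N$ clients.

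### 2.3 Algorithmic framework

Let $Y=\{y\in V:\max_jy_j-\min_jy_j\le1\}$, so that $|\langle v,y\rangle|\le\|v\|$ for $v\in V$ and $y\in Y$. Derivatives and volumes are taken along $V$.

> **Algorithm 1: Client norms.** Input: a set $I$ of clients, a radius $D$, and a tolerance $t>0$.
>
> 1. Set $\eta_k=(1+1/d)^kt$ for $0\le k\le L$, where $L$ is the least index with $\eta_L\ge100D$. Take $c_0=1/2$ and positive weights $c_1,\dots,c_L$ with sum at most $1/2$.
> 2. For $u\in\mathbb R^I$, let $u^*(y)=\max_{j\in I}(\langle p_j,y\rangle-u_j)$ and
> $$\Lambda_k(x)=\log\int_Y\exp\frac{\langle x,y\rangle-u^*(y)}{\eta_k}\,dy .$$
> Fix $u$ maximizing $F(u)=\sum_kc_k\sum_{i\in I}\big(\Lambda_k(p_i)-u_i/\eta_k\big)$.
> 3. Let $|v|_{k,x}^2=\langle v,\nabla^2\Lambda_k(x)v\rangle$. The *level* $k(i)$ is the least $k$ such that $|v|_{k,p_i}\le1/100$ whenever $\|v\|\le D$.
> 4. Give client $i$ the norm $|\cdot|_i=|\cdot|_{k(i),p_i}$ and the radius $r_{k(i)}$, where $r_k=c_kt/(100\eta_k)$.

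An *anchor* is a point in the affine hull of $X$, and each anchor names a cluster. A set of anchors *serves* client $i$ if every point of $B_i$ is within $|\cdot|_i$-distance $r_{k(i)}$ of an anchor. Appendices A and C specify the weights and construct anchors that serve the clients.

> **Algorithm 2: Handling drift.**
>
> 1. If $x_i\in B_i$, send client $i$ to the anchor nearest to $x_i$ in $|\cdot|_i$.
> 2. Otherwise, send it to the nearest anchor of a fixed grid on $X$.
> 3. If more than $\alpha N$ clients have left their sets $B_i$, re-cluster globally.

### 2.4 Guarantees

**Assumption 1 (Label shift).** At any given time, all clients share the same class-conditional distributions, and the loss takes values in $[0,1]$.

We may then identify a model with its vector $w\in[0,1]^l$ of class-wise losses. A *task* is a nonempty compact set $W$ of such vectors. The excess loss of $w$ at histogram $x$ is
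$$\operatorname{exc}(x,w)=\langle x,w\rangle-\min_{w'\in W}\langle x,w'\rangle .$$
The *gap* of a rule at the current histograms is
$$\sup_W\ \min_{w_1,\dots,w_K\in W}\ \frac1N\sum_i\operatorname{exc}\big(x_i,w_{\sigma_i(x_i)}\big).$$

The excess loss of trained cluster models is at most the gap plus the optimization error studied in [15]. We assume no convexity or smoothness in the model parameters. Because of the supremum over $W$, the shared class-conditional distributions may change arbitrarily over time. The labels may also be replaced by any $l$ shared domains or concepts whose mixing weights the clients know.

**Theorem 1 (Minimax gap).** *Let $K\ge1$ and $D,\alpha\in[0,1]$. Take the worst population, then the best rule with $K$ clusters, then the worst $(D,\alpha)$-drift. The resulting gap is*
$$\Theta\Big(K^{-2/d}+K^{-1/d}\big(D^{\frac{d+1}{2d}}+\alpha\big)\Big).$$
*If only static rules are allowed, it is $\Theta(K^{-2/d}+D+\alpha)$. The constants depend only on $d$.*

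The term $K^{-2/d}$ is the classical rate for approximating a convex function by $K$ affine pieces [6]. It is unavoidable even for a known task without drift. The new content is the dependence on drift. In the hardest case, clients start on a hyperplane and move to an unknown wave of amplitude $D$ and wavelength about $\sqrt D$.

A particular population can be much easier than the worst one. The next result adapts to it, with no factor exponential in $l$.

**Theorem 2 (Optimality for every population).** *Let $D\in[0,1]$, $0<\varepsilon\le1/2$ and $N\ge Kl/\varepsilon^2$, and fix any population. Suppose that some rule with $K$ clusters has gap at most $\varepsilon$ under every $(D,0)$-drift. Then a Mooring rule, constructed from the population and $K,D,\varepsilon$ alone, has*
$$O\big(l^2\log^3(l/\varepsilon)\big)\,K\ \text{ clusters}\qquad\text{and gap}\qquad O\big(l^7\log^3(l/\varepsilon)\big)\,\varepsilon$$
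*under every $(D,0)$-drift. The constants are absolute.*

## 3 Consequences for re-clustering

**When to re-cluster.** Theorem 1 identifies the largest drift under which the optimal gap $O(K^{-2/d})$ can still be guaranteed.

| Between global clusterings | Tolerable radius $D$ | Tolerable fraction $\alpha$ |
|---|---|---|
| Static clusters | $\Theta(K^{-2/d})$ | $\Theta(K^{-2/d})$ |
| Per-client adjustment | $\Theta(K^{-2/(d+1)})$ | $\Theta(K^{-1/d})$ |

With two labels, for example, adjustment raises the tolerable radius from $1/K^2$ to $1/K$.

**How often to re-cluster.** As in [15], suppose that each of $T$ drift events moves every histogram by at most $\delta$. A *policy* sees all histograms and may install a new rule after any event.

**Corollary 3.** *There are $c,C>0$, depending only on $d$, such that the following holds. Let $CK^{-2/d}\le\varepsilon\le cK^{-1/d}$, $D_\varepsilon=(K\varepsilon^d)^{2/(d+1)}$ and $\delta\le D_\varepsilon$. To keep the gap at most $\varepsilon$ at all times with $K$ clusters, the best deterministic policy uses $\Theta(1+T\delta/D_\varepsilon)$ global clusterings in the worst case.*

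*Proof.* We have $K^{-1/d}D_\varepsilon^{(d+1)/(2d)}=\varepsilon$. For the upper bound, run Algorithm 2 with $\alpha=0$ and with $D$ a small multiple of $D_\varepsilon$.

For the lower bound, let $D\le1$ be a large multiple of $D_\varepsilon$. By Theorem 1, there is a population on which every rule has gap above $\varepsilon$ under some $(D,0)$-drift. Start there, move in $\lceil D/\delta\rceil$ events to a drift that defeats the installed rule, and move back. Every round trip forces a re-clustering. ∎

Up to constants, this range of $\varepsilon$ is the whole nontrivial range. Above it, a fixed grid suffices. Below it, no policy succeeds.

## 4 Related works

**Clustered and drift-aware FL.** IFCA [7], hypothesis-based clustering [17] and FedDrift [9] assign clients by evaluating all cluster models on local data. Fielding [15] avoids this cost with lightweight representations. We take from it the three responses to drift and the bounded-drift model. Dorn et al. [5] prove upper and lower tracking bounds for a single shared model under client-specific drift.

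**Clustering under change.** Consistent clustering [12] and online clustering with movement cost [4] limit how much the centers change. Malik et al. [16] make $K$-means robust to Wasserstein shifts. Bayati et al. [2] compute the shifts at which a clustering splits or merges. These works fix a geometric objective, whereas our rule must handle every task.

**Quantization.** For one known convex function, the rate $K^{-2/d}$ goes back to Dudley [6]. Kartowsky and Tal [10] prove it for mutual information. Lemaire et al. [13] obtain second-order errors for convex functions on the line. Whitmeyer [21] characterizes the $K$-valued summaries that cannot be improved for all decision problems at once. These results concern a fixed distribution.

**Techniques.** The first-order argument in Lemma 5 is modeled on optimal design [11]. Self-concordance of log-Laplace transforms is from Bubeck and Eldan [3]. Covering by local ellipsoids parallels the use of Macbeath regions in polytope approximation [1]. Appendix C uses successive sampling [18] and the Poisson functional representation [14].

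## 5 Conclusion

Per-client adjustment from label histograms retains the optimal worst-case loss up to drift of order $K^{-2/(d+1)}$, and no rule retains it further. Nearest-anchor assignment in suitable client norms attains this limit, and it is near-optimal for each population.

**Limitations.** We report no experiments and do not analyze running time. The differences between the exponents in Theorem 1 shrink as $l$ grows, and the polynomial in Theorem 2 is too large to be a practical guarantee. Assumption 1 excludes arbitrary client-specific concept drift. Corollary 3 counts every change of the rule as a re-clustering, including the center updates that Fielding makes between events.

## A Proof of the upper bounds in Theorem 1

In Appendices A and B, the constants $c,C>0$ depend only on $d$ and may change between uses. We use three known facts.

- **(F1)** Marginals and convolutions of log-concave functions are log-concave [20].
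- **(F2)** Let $\xi$ be a real log-concave variable with mean 0 and variance 1. Then $|\mathbb E\xi^3|\le2$ [3, Lemma 2]. Its density is at most 1, and $\Pr[|\xi|>s]\le e^{1-s}$ [8, Lemmas 5.5 and 5.7].
- **(F3)** Let $\Lambda$ be smooth with positive definite Hessian on a Euclidean space, and let $|\cdot|_x$ be its Hessian norm. Suppose that $|\nabla^3\Lambda(x)[v,v,v]|\le2|v|_x^3$ for all $x,v$. If $r=|x'-x|_x<1$, then $(1-r)|v|_x\le|v|_{x'}\le|v|_x/(1-r)$ [19, Theorem 4.1.6].

### A.1 Client norms

Define
$$e_i(u,y)=\max_{j\in I}\big(\langle p_j-p_i,y\rangle-u_j+u_i\big),\qquad Z_{i,k}(u)=\int_Ye^{-e_i(u,y)/\eta_k}\,dy .$$
Then $F=\sum_{k,i}c_k\log Z_{i,k}$. Each $e_i$ is nonnegative and jointly convex, so $F$ is concave by (F1).

The function $F$ is continuous and is unchanged when a constant is added to $u$. If $u_i$ is the largest coordinate, then $e_i\ge\max u-\min u-1$. Hence $F\to-\infty$ as $\max u-\min u\to\infty$, and a maximizer exists.

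Let $q_{k,x}$ be the log-concave density on $Y$ proportional to the integrand in $\Lambda_k(x)$. Differentiation gives
$$\eta_k\nabla\Lambda_k(x)=\mathbb E_{q_{k,x}}y\in Y,\qquad |v|_{k,x}^2=\frac{\operatorname{Var}_{q_{k,x}}\langle v,y\rangle}{\eta_k^2}.$$
The third derivative is the third central moment divided by $\eta_k^3$. By (F1) and (F2), fact (F3) applies to $\Lambda_k$. Also, $|v|_{k,x}\le\|v\|/\eta_k$, so every client has a level.

The first lemma says that a client above level 0 can move a constant distance in its own norm.

**Lemma 4.** *If $k(i)\ge1$, then $|v|_i\ge1/400$ for some $v$ with $\|v\|\le D$.*

*Proof.* By minimality of $k(i)$, it suffices to show $|v|_{k-1,x}\le4|v|_{k,x}$. Let $E(y)$ be $u^*(y)-\langle x,y\rangle$ minus its minimum on $Y$, attained at $y_0$. Put $\beta=d/(d+1)$. Convexity gives $E(y_0+\beta(y-y_0))\le\beta E(y)$, so
$$\int_Ye^{-E/\eta_{k-1}}\ge\beta^d\int_Ye^{-E/\eta_k}\ge\frac1e\int_Ye^{-E/\eta_k}.$$
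Since $E\ge0$, we get $q_{k-1,x}\le e\,q_{k,x}$. Variances obey the same inequality, and $\sqrt e\,(1+1/d)<4$. ∎

Fix a task. The definition of $\operatorname{exc}(x,w)$ makes sense on the whole affine hull of $X$. Let $w_x$ be an optimal model at $x$, and let $\varphi(x)=-\langle x,w_x\rangle$. Then $\varphi$ is convex and $\operatorname{exc}(x,w)=\langle x,w\rangle+\varphi(x)$. Put
$$S_{i,k}=\max\big\{\operatorname{exc}(p_i+v,w_{p_i}):\ |v|_{k,p_i}\le1/12\big\}.$$
The norms were chosen without seeing the task, yet they control it on average.

**Lemma 5.** *For every task, $\displaystyle\sum_k\frac{c_k}{\eta_k}\sum_{i\in I}S_{i,k}\le d|I|$.*

*Proof.* Let $u^\varphi=(\varphi(p_j))_{j\in I}$ and $u^s=(1-s)u+su^\varphi$ for $0<s<1$. We bound $Z_{i,k}(u^s)$ from below. Fix $i$ and $k$, write $\eta=\eta_k$, and let $v$ attain $S_{i,k}$.

Let $g_0,g_1\in Y$ be the orthogonal projections of $-w_{p_i}$ and $-w_{p_i+v}$ onto $V$. Then
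$$S:=\langle v,g_1-g_0\rangle=\operatorname{exc}(p_i+v,w_{p_i})+\operatorname{exc}(p_i,w_{p_i+v})\ge S_{i,k}.$$
If $g$ is the projection of $-w$ for a model $w$, then
$$e_i(u^\varphi,g)=\operatorname{exc}(p_i,w)-\min_j\operatorname{exc}(p_j,w)\le\operatorname{exc}(p_i,w).$$
By convexity, $e_i(u^\varphi,\cdot)\le S$ on the segment $[g_0,g_1]$.

Under $q_{k,p_i}$, the variable $\langle v,y\rangle$ has standard deviation at most $\eta/12$. By Chebyshev's inequality, the interval of length $\eta/3$ centered at its mean has probability at least $3/4$. Let $\chi$ rise linearly from 0 to 1 on this interval and be constant on either side. Thus $\mathbb E\chi'(\langle v,y\rangle)\ge9/(4\eta)$. Consider the map
$$\Psi(y)=(1-s)y+s\big(g_0+\chi(\langle v,y\rangle)(g_1-g_0)\big).$$

The map $\Psi$ sends $Y$ into $Y$. It is injective, because $\langle v,\Psi(y)\rangle$ is a strictly increasing function of $\langle v,y\rangle$. Its Jacobian is at least $(1-s)^d(1+sS\chi')$. Joint convexity gives $e_i(u^s,\Psi(y))\le e_i(u,y)+sS$. Changing variables,
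$$Z_{i,k}(u^s)\ge Z_{i,k}(u)\,(1-s)^d\,e^{-sS/\eta}\Big(1+\frac{9sS}{4\eta}\Big).$$
Take logarithms, sum with the weights $c_k$, and use $F(u^s)\le F(u)$. Dividing by $s$ and letting $s\to0$ gives
$$\sum_{k,i}c_k\Big(\frac{5S_{i,k}}{4\eta_k}-d\Big)\le0.\qquad∎$$

We next turn this into a bound on the loss after drift.

**Lemma 6.** *Give each anchor $z$ the model $w_z$. For every task, the served clients $i\in I$ with $x_i\in B_i$ have total excess loss at most $dt|I|$.*

*Proof.* Let $k=k(i)$, and let $z$ be the anchor nearest to $x_i$. The convex function $f=\operatorname{exc}(\cdot,w_{p_i})$ takes values in $[0,S_{i,k}]$ on the $|\cdot|_i$-ball of radius $1/12$ about $p_i$. It is therefore $20S_{i,k}$-Lipschitz on the ball of radius $3/100$, which contains $x_i$, $z$ and $2z-x_i$. Hence
$$\operatorname{exc}(x_i,w_z)\le\operatorname{exc}(x_i,w_z)+\operatorname{exc}(2z-x_i,w_z)=f(x_i)+f(2z-x_i)-2f(z)\le40r_kS_{i,k}.$$
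Substitute $r_k=c_kt/(100\eta_k)$, sum over clients, and apply Lemma 5. ∎

### A.2 Counting anchors

**Lemma 7.** *For every population and $0<t\le1$, some rule with at most $C(t^{-d/2}+D^{(d+1)/2}t^{-d})$ clusters has the following property. For every task, the clients with $x_i\in B_i$ have total excess loss at most $CtN$ under the anchor models.*

*Proof.* First let $d\ge2$. Run Algorithm 1 on all clients, with $c_k=c\,(\eta_k/\eta_L)^{1/(4d)}$ for $k\ge1$. Every $\eta_k$ is at most 200, and $\eta_L\le200D$ if $L\ge1$.

**Choosing the anchors.** Fix a level $k$ and let $H=\nabla^2\Lambda_k+\mathrm{Id}$. The norms defined by $H$ inherit the comparison in (F3). Let $E_z$ be the ball of radius $r_k/4$ about $z$ in the norm defined by $H(z)$. Choose a maximal set of anchors $z\in\bigcup_{k(i)=k}B_i$ whose ellipsoids $E_z$ are disjoint.

If $k(i)=k$ and $x\in B_i$, then $E_x$ meets some $E_z$. Comparing the norms at $p_i$, $x$, a common point and $z$ gives $|x-z|_i\le r_k$. So these anchors serve level $k$. Fact (F3) also gives
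$$\int_{E_z}\sqrt{\det H}\ge c\,r_k^d.\tag{1}$$

**Bounding the curvature.** All the ellipsoids lie in the Euclidean ball $\Omega$ of radius 2 about the center of $X$. The gradient of $\Lambda_k+|\cdot|^2/2$ is injective and has norm at most $C/\eta_k$ on $\Omega$. A change of variables and the divergence theorem give
$$\int_\Omega\det H\le C\eta_k^{-d},\qquad\int_\Omega\operatorname{tr}H\le C\eta_k^{-1}.\tag{2}$$
By (1), (2) and Cauchy–Schwarz, level 0 has at most $Ct^{-d/2}$ anchors.

For $k\ge1$, Lemma 4 and (F3) give $\operatorname{tr}H\ge c/D^2$ on every $E_z$. The number of anchors at level $k$ is therefore at most
$$Cr_k^{-d}D\int_\Omega\sqrt{\det H\cdot\operatorname{tr}H}\le Cr_k^{-d}D\,\eta_k^{-(d+1)/2}\le CDt^{-d}\eta_L^{1/4}\eta_k^{(d-1)/2-1/4}.$$
The last exponent is positive, so the sum over $k\ge1$ is at most $CD^{(d+1)/2}t^{-d}$. Lemma 6 bounds the loss.

**Two labels.** For $d=1$, identify $X$ with $[0,1]$ and cut it into intervals $J$ of length $D'=\max(D,\sqrt t)$. Let $\pi_J$ be the fraction of clients in $J$. If $\pi_J>0$, cover the $D'$-neighborhood $J'$ of $J$ by anchors with spacing at most $t/\pi_J$. This uses $O(D'/t+1/D')=O(D/t+t^{-1/2})$ anchors.

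A client from $J$ uses the nearest of these anchors. Its excess loss is at most $t/\pi_J$ times the increase in the slope of $\varphi$ on $J'$. The total increase is at most 2, and each point lies in at most four sets $J'$. The total loss is thus at most $8tN$. ∎

To handle $\alpha>0$, add a grid of mesh $t/\alpha$ in $\|\cdot\|$, which has at most $C(1+(\alpha/t)^d)$ anchors. Since $\operatorname{exc}(\cdot,w)$ is 2-Lipschitz in $\|\cdot\|$, the clients outside their sets $B_i$ add at most $2t$ to the gap.

Let $t$ be a large constant times the first bound of Theorem 1. If $t\le1$, the rule has at most $K$ anchors and gap at most $Ct$. If $t>1$, the claim holds because no gap exceeds 1.

For static rules, keep the memberships and models of the case $D=\alpha=0$. By the Lipschitz bound, drift adds at most $2(D+\alpha)$. ∎

## B Proof of the lower bounds in Theorem 1

A rule may use clusters of any shape, so we argue through random pairs of points that share a cluster.

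### B.1 Pairs in a cluster

Fix a rule with $K$ clusters, a set $I'$ of $m'N$ clients, and a distribution $\lambda_i$ on $X$ for each $i\in I'$. Consider the drifts with $x_i\in\operatorname{supp}\lambda_i$ for $i\in I'$ and $x_i=p_i$ otherwise. Let $\bar\varepsilon$ be the supremum of the gap over these drifts, plus $\sqrt{Kl/N}$.

Let $\lambda$ be the law of $\xi=(i,x)$, where $i$ is uniform in $I'$ and $x\sim\lambda_i$. Draw $\xi\sim\lambda$, and then draw $\xi'=(i',x')$ from $\lambda$ conditioned on $\sigma_{i'}(x')=\sigma_i(x)$. Let $\nu$ be the law of this pair. Both of its marginals equal $\lambda$.

For any measurable choice of sets $\mathcal N(\xi)$ and any $\beta>0$, each cluster contributes at most $\beta$ to the following probability, so
$$\nu\big\{\xi'\in\mathcal N(\xi)\ \text{ and }\ \lambda(\mathcal N(\xi))\le\beta\big\}\le K\beta.\tag{3}$$

Call a function $\varphi$ on $X$ *admissible* if it is the maximum of a compact family $\mathcal F$ of affine functions with gradients in $Y$. A smooth convex function with gradients in $Y$ is admissible through its tangent planes.

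**Lemma 8.** *Let $\varphi$ be admissible. Let $\omega\ge0$ satisfy $\int\omega(i,x)\,d\lambda_i(x)\le1$ for every $i\in I'$. Then*
$$\bar\varepsilon\ge\frac{m'}4\,\mathbb E_\nu\min_{f\in\mathcal F}\big[\omega(\xi)(\varphi-f)(x)+\omega(\xi')(\varphi-f)(x')\big].$$

*Proof.* Normalize $\max_X\varphi=0$, and keep only those $f$ that touch $\varphi$ somewhere on $X$. Their values at the vertices of $X$ lie in $[-2,0]$. Multiplying these values by $-1/2$ gives a task whose excess losses are $(\varphi-f)/2$.

Let each client in $I'$ independently draw $x_i$ from a distribution on $\operatorname{supp}\lambda_i$ that dominates $\omega(i,\cdot)\lambda_i$. The average loss of models $w_1,\dots,w_K$ is $\sum_k\langle P_k,w_k\rangle$, where
$$P_k=\frac1N\sum_i\mathbf 1[\sigma_i(x_i)=k]\,x_i .$$
Each entry of $P$ has variance at most its mean divided by $N$, and the means sum to 1. Hence $\mathbb E\|P-\mathbb EP\|_1\le\sqrt{Kl/N}$. Up to this error, we may exchange the expectation and the minimum over models. This gives
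$$\bar\varepsilon\ge\frac{m'}2\min_{f_1,\dots,f_K}\mathbb E_\lambda\big[\omega(\xi)(\varphi-f_{\sigma_i(x)})(x)\big].$$
Write this expectation as the average over the two members of a $\nu$-pair. Both members use the same $f_k$, and the claim follows. ∎

Next, let $\varphi_+,\varphi_-$ be random admissible functions, independent of the pair, and put $G=\varphi_+-\varphi_-$. Fix $a,B,\kappa>0$. Call client $i$ *spread* if $G(x)$ has density at most $\kappa$ when $x\sim\lambda_i$. Call a pair *split* if both clients are spread and
$$|G(x)|\le B,\qquad|G(x')|\le B,\qquad|G(x)-G(x')|\ge a.$$

**Lemma 9.** $\displaystyle\bar\varepsilon\ge\frac{m'a}{512\,\kappa B}\Pr[\text{split}]$.

*Proof.* Draw $b$ uniformly from $[-B,B]$. Let $\varphi=\max(\varphi_+,\varphi_-+b)$, represented by the union of the two families. A function from the first family has $\varphi-f\ge(b-G)_+$. One from the second has $\varphi-f\ge(G-b)_+$. For spread clients, set
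$$\omega(i,x)=\frac{a}{2\kappa\,(a+|G(x)-b|)^2},$$
and set $\omega=0$ for the others. Then $\int\omega\,d\lambda_i\le1$.

Take a split pair, and let $g=|G(x)-G(x')|\ge a$. With probability $g/(4B)$, the value $b$ lies in the middle half of the interval between $G(x)$ and $G(x')$. In that case both weights are at least $a/(8\kappa g^2)$, and every $f$ has $\varphi-f\ge g/4$ at one of the two points. Averaged over $b$, the minimum in Lemma 8 is thus at least $a/(128\kappa B)$. Now average that lemma over $b$ and $\varphi_\pm$. ∎

### B.2 Hard populations

It suffices to prove each term of the bounds separately.

**The term $K^{-2/d}$.** Take $2K$ clients at pairwise Euclidean distance at least $s=cK^{-1/d}$, with no drift. For $z\in X$, let the model $w^z$ have loss $\frac12|\mathbf e_j-z|^2$ on label $j$, where $\mathbf e_j$ is the $j$th vertex of $X$. Then $\operatorname{exc}(x,w^z)=|x-z|^2/2$. For any $K$ points $z$, at least $K$ clients are at distance at least $s/2$ from all of them. The gap is at least $s^2/16$.

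**The term in $D$.** Choose orthonormal coordinates $x=(\bar x,x_d)$ centered at the center of $X$, and $c_*\le1$ with $[-c_*,c_*]^d\subset X$. Let $D>0$ and $\eta=c_*D$. Place many clients evenly on a fine grid in $[-c_*,c_*]^{d-1}\times\{0\}$. Under $\lambda_i$, the client keeps $\bar x$ and draws $x_d$ uniformly from $[-\eta,\eta]$. This moves it by at most $D$.

Draw $\theta$ uniformly from $[-1,1]^{d-1}$ and $\psi$ uniformly from $[0,2\pi]$. Define the wave
$$G_0(x)=x_d-\eta\cos\big(\langle\theta,\bar x\rangle/\sqrt\eta+\psi\big).$$
Its Hessian has norm at most $d$, and its gradient has norm at most $1+\sqrt d$. For a small constant $c'$, the functions $\varphi_-=c'd|x|^2$ and $\varphi_+=\varphi_-+c'G_0$ are therefore admissible. Every client is spread with $\kappa=1/(2c'\eta)$, and $|G|\le B=2c'\eta$ on the supports. Thus $\kappa B=1$.

For $0<a\le\eta$, call a pair *near* if $|x_d-x_d'|\le a$ and $\|\bar x-\bar x'\|_\infty\le a/\sqrt\eta$. We claim that every other pair satisfies
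$$\Pr\big[|G_0(x)-G_0(x')|\ge a/20\big]\ge1/6.\tag{4}$$

Write $G_0(x)-G_0(x')=x_d-x_d'-\Xi$. The shift $\psi\mapsto\psi+\pi$ shows that $\Xi$ is symmetric. Given $|\Xi|$, the difference therefore has absolute value at least $\max(|x_d-x'_d|,|\Xi|)$ with probability at least $1/2$. This proves (4) when $|x_d-x_d'|>a$.

Otherwise, $\|\bar x-\bar x'\|_\infty>a/\sqrt\eta$. We have $|\Xi|=2\eta\,|\sin U|\,|\sin\psi'|$, where $U=\langle\theta,\bar x-\bar x'\rangle/(2\sqrt\eta)$ and $\psi'$ is a uniform angle independent of $\theta$. Conditioned on all but one suitable coordinate of $\theta$, the variable $U$ is uniform on an interval of length at least $a/\eta$. Its distance from $\pi\mathbb Z$ is then at least $a/(10\eta)$ with probability at least $1/2$. Also, $|\sin\psi'|\ge1/2$ with probability $2/3$. So $|\Xi|\ge a/(5\pi)$ with probability at least $1/3$, which proves (4).

On a fine enough grid, the points near a given point have $\lambda$-measure at most
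$$C(a/\sqrt\eta)^{d-1}(a/\eta)=Ca^d\eta^{-(d+1)/2}.$$
Take $a=cK^{-1/d}\eta^{(d+1)/(2d)}$ with $c\le1$ small. By (3), a $\nu$-pair is near with probability at most $1/2$.

If $a\le\eta$, then (4) and Lemma 9, with threshold $c'a/20$, give $\bar\varepsilon\ge c\,m'a$. Here $m'=1$, and $\sqrt{Kl/N}$ is negligible for large $N$. This gives the required term.

If $a>\eta$, then $\eta^{(d+1)/(2d)}\le\eta^{(d-1)/(2d)}<K^{-1/d}$. The required term is then $O(K^{-2/d})$, which we have already obtained.

**Static rules.** Use the same population with $G_0(x)=x_d$. For a static rule, $x_d$ and $x_d'$ are independent under $\nu$, so $|x_d-x_d'|\ge\eta$ with probability $1/4$. Lemma 9 gives $\bar\varepsilon\ge c\,m'D$.

**The terms in $\alpha$.** Apply the last two constructions with $D=1$ to a set $I'$ with $\alpha/2\le m'\le\alpha$, and leave the other clients in place. For $D=1$ and small $c$, we have $a\le\eta$. We obtain $c\,\alpha K^{-1/d}$ for general rules and $c\,\alpha$ for static rules. ∎

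## C Proof of Theorem 2

All constants in this appendix are absolute. We show that any good rule must group points that are close in the client norms. This will imply that a few random anchors serve many clients.

**Setup.** We work in rounds. Let $I$ be the set of clients not yet served, and let $m=|I|/N$. We stop when $m\le\varepsilon$.

Choose $h=O(d\log(1/\varepsilon))$ such that Algorithm 1 has $L+1\le h$ whenever $t\ge\varepsilon$. In each round, run it on $I$ with
$$t=Ad^4h^2\varepsilon/m,\qquad c_k=1/(2h)\quad(k\ge1),$$
where $A$ is a large constant. Call a level *heavy* if it has at least $|I|/(2h)$ clients. The heavy levels contain at least half of $I$. Fix one of them, with index $k$ and client set $I'$ of size $m'N$. We drop $k$ from $\eta_k$, $\Lambda_k$, $q_{k,x}$ and $|\cdot|_{k,x}$.

Let $\tau=c/d$ for a small constant $c$, and let $Q=\{v\in V:\|v\|\le\tau D\}$. Let $o$ be the center of $X$ and $\tilde p_i=(1-D)p_i+Do$. Take $\lambda_i$ uniform on $\tilde p_i+Q$. Since $\tau\le1/l$, this set lies in $(1-D)p_i+DX\subset B_i$.

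Apply Appendix B.1 to the rule assumed in the theorem. Then $\bar\varepsilon\le2\varepsilon$. For a $\nu$-pair, write $\rho=|x'-x|_x$.

**Lemma 10.** *For $0<a\le\tau$,*
$$\nu(\rho\ge a)\le\frac{C\varepsilon}{m'\eta a^2}.$$
*If $k\ge1$, then also*
$$\nu(\rho\ge a)\le\frac{Cd^2\varepsilon}{m'\eta a}.$$

*Proof.* **The first bound.** Apply Lemma 8 with $\varphi=\eta\Lambda$ and $\omega=1$. Let $g=\varphi-f$, which is convex and nonnegative. If $\rho\ge a$, choose $x''\in[x,x']$ with $|x''-x|_x=a$. By (F3),
$$g(x)+g(x'')-2g\Big(\frac{x+x''}2\Big)\ge\frac{\eta(1-a)^2a^2}4 .$$
Since $g(x'')\le\max(g(x),g(x'))$, we get $g(x)+g(x')\ge\eta a^2/10$. The first bound follows.

**A random task.** Let $k\ge1$. By the first bound at $a=\tau$, it remains to treat pairs with $a\le\rho\le\tau$. Let $(y_n,T_n)$ be a Poisson process on $Y\times(0,\infty)$ with Lebesgue intensity. Let $\varphi_+,\varphi_-$ be independent copies of
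$$z\mapsto\max_n\big[\langle z,y_n\rangle-u^*(y_n)-\eta\log T_n\big]=\eta\Lambda(z)-\eta\log\min_n\frac{T_n}{q_z(y_n)}.$$
Only finitely many indices matter on a bounded set, so these functions are admissible. By the Poisson mapping theorem, the minimum at a fixed $z$ is a standard exponential variable, and the minimizing $y_n$ has density $q_z$.

Fix a pair with $a\le\rho\le\tau$, and let $E=\{z:|z-x|_x\le2\tau\}$. By the definition of the level, Lemma 4 and (F3),
$$\tau/500\le\max_{v\in Q}|v|_x\le\tau/50.\tag{5}$$
In particular, $E$ contains the supports of both $\lambda_i$ and $\lambda_{i'}$.

**The task is usually affine on $E$.** Let $\underline q=\inf_{z\in E}q_z$ and $\overline q=\sup_{z\in E}q_z$. An index $n$ wins throughout $E$ if $T_n/\underline q(y_n)<T_j/\overline q(y_j)$ for all $j\ne n$. At most one index has this property. By the Mecke formula, one does with probability
$$\int_Y\int_0^\infty\exp\Big(-\frac{s}{\underline q(y)}\int_Y\overline q\Big)\,ds\,dy=\frac{\int\underline q}{\int\overline q}.$$

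For $y\sim q_x$, let $R=\max_{z\in E}\langle z-x,y-\mathbb Ey\rangle/\eta$. We have
$$\frac{q_z(y)}{q_x(y)}=\frac{e^{\langle z-x,y-\mathbb Ey\rangle/\eta}}{\mathbb E\,e^{\langle z-x,y-\mathbb Ey\rangle/\eta}}\in\Big[\frac{e^{-R}}{\mathbb Ee^R},\ e^R\Big].$$
Hence $\int\underline q\big/\int\overline q\ge(\mathbb Ee^R)^{-3}$.

Moreover, $R=2\tau|\hat y|$, where $\hat y$ is $y$ normalized to mean zero and identity covariance. By convexity, $\mathbb Ee^R\le\max_j\mathbb Ee^{2\tau d|\hat y_j|}$. By (F2), this tends to 1 uniformly as $\tau d\to0$. For small $c$, each of $\varphi_\pm$ is thus affine on $E$ with probability at least $0.99$.

**The pair is usually split.** Let $y_+,y_-$ be the winning vectors at $x$. They are independent with density $q_x$. By (F1) and (F2), for every fixed $v\ne0$,
$$\Pr\big[|\langle v,y_+-y_-\rangle|\le\eta|v|_x/100\big]\le0.02.$$
Apply this to $v=x'-x$ and to a maximizer in (5). Also, $G(x)/\eta$ and $G(x')/\eta$ are standard logistic variables. By a union bound, with probability at least $0.9$ all of the following hold:

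- $G$ is affine on $E$, with gradient $y_+-y_-$;
- $|G(x)-G(x')|\ge\eta a/100$, and $|G(x)|,|G(x')|\le10\eta$;
- $R'=\max_{v\in Q}\langle v,y_+-y_-\rangle\ge\eta\tau/50000$.

For $v$ uniform on $Q$, the variable $\langle v,y_+-y_-\rangle$ has an even log-concave density $\pi$. Convexity of $Q$ gives $\pi(s)\ge\pi(0)(1-|s|/R')^{d-1}$ for $|s|<R'$. Integrating shows that $\pi\le\pi(0)\le d/(2R')$. Both clients are therefore spread with $\kappa=Cd^2/\eta$.

Lemma 9, with $B=10\eta$ and threshold $\eta a/100$, now gives the second bound. ∎

Closeness within the clusters of the unknown rule lets us find anchors by sampling.

**Lemma 11.** *Some $O(Kd\log(l/\varepsilon))$ anchors serve at least one sixth of $I'$.*

*Proof.* Put $\beta=1/(2d+1)$, $M=2/(\beta\tau)=O(d^2)$, and $a=r_k/(4M)\le\tau$. Use the first bound of Lemma 10 if $k=0$, and the second if $k\ge1$. Since $m'\ge m/(2h)$, both give
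$$\nu(\rho\ge a)\le\frac{Cd^4h^2\varepsilon}{mt}=\frac CA\le\frac14 .$$

**Good clients.** Let $\mathcal N(i,x)=\{(i',x'):|x'-x|_i\le2a\}$. By (F3), $\nu\{\xi'\in\mathcal N(\xi)\}\ge3/4$. By (3), the set of $\xi$ with $\lambda(\mathcal N(\xi))>1/(4K)$ has $\lambda$-measure at least $1/2$. For at least one third of the clients $i\in I'$, this set has $\lambda_i$-measure at least $1/4$. Call these clients *good*.

Let $j$ be uniform in $I'$, and let $\zeta,\zeta'$ be uniform in $Q$, all independent. For a good client $i$, writing $\Delta=\tilde p_j-\tilde p_i$, we have
$$\Pr\big[|\Delta+\zeta-\zeta'|_i\le2a\big]\ge\frac1{16K}.\tag{6}$$

**A random anchor.** Let $z=\tilde p_j+M(\zeta-\zeta')$. Its law does not depend on the unknown rule. Fix any $x\in B_i$ and put $v=x-\tilde p_i$. Since $\|v\|\le2D$, we have $v/M\in\beta Q$, and so $v/M+(1-\beta)Q\subset Q$.

Condition on $\zeta\in v/M+(1-\beta)Q$ and $\zeta'\in(1-\beta)Q$. This event has probability at least $(1-\beta)^{2d}\ge1/e$. Conditionally, $z-x$ has the unconditional law of $\Delta+M(1-\beta)(\zeta-\zeta')$. Therefore
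$$\Pr\big[|z-x|_i\le2Ma\big]\ge\frac1e\Pr\Big[\Big|\frac{\Delta}{M(1-\beta)}+\zeta-\zeta'\Big|_i\le2a\Big]\ge\frac1{16eK}.$$
For the last step, $v'\mapsto\Pr[|v'+\zeta-\zeta'|_i\le2a]$ is even and log-concave by (F1). It does not decrease when $v'$ is scaled toward zero, so (6) applies.

**Serving the whole drift set.** We have $2Ma=r_k/2$. The set $B_i$ lies in a $|\cdot|_i$-ball of radius $1/100$, so it has an $(r_k/2)$-net of size at most $r_k^{-d}$. Draw $\lceil16eK\log(2r_k^{-d})\rceil$ independent anchors. By a union bound over the net, they serve each good client with probability at least $1/2$. Some outcome therefore serves one sixth of $I'$. Finally, $r_k=\Omega(\varepsilon/h)$, so $\log(1/r_k)=O(\log(l/\varepsilon))$. ∎

**Completing the proof.** Apply Lemma 11 to every heavy level. One round then serves at least $|I|/12$ clients with $O(Kdh\log(l/\varepsilon))$ anchors. There are $O(\log(1/\varepsilon))$ rounds.

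Each served client keeps the norm from the round in which it was served. Anchors from other rounds can only bring its nearest anchor closer. By Lemma 6, each round contributes at most $dtm=Ad^5h^2\varepsilon$ to the gap, for every task and every $(D,0)$-drift. The clients left at the end contribute at most $\varepsilon$. Substituting $h=O(d\log(1/\varepsilon))$ gives both bounds of Theorem 2. ∎
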